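# Worst-Case Rates of Uryas'ev's Variable-Metric Algorithm with Constant Gain and Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The practical variable-metric algorithms of Uryas'ev adapt a factor of the metric by normalized gradient steps with a constant gain $\alpha$. We study this update, with exact line searches and the unit initial matrix, on smooth convex functions. For $0<\alpha<1/2$, the worst case over all dimensions is quadratically slower than steepest descent. On strongly convex functions with a large condition number $\kappa$, reducing the error by a small factor $\epsilon$ takes of order $\kappa^2\log^2(1/\epsilon)$ iterations. On convex functions with a bounded level set, the error after $N$ iterations is of order $N^{-1/2}$. For $\alpha>1$, the corresponding orders are $\kappa\log(1/\epsilon)$ and $N^{-1}$. In all four cases the upper and lower estimates agree up to constants depending on $\alpha$. For $1/2<\alpha<1$, the iterates can converge to a nonoptimal point of a smooth strongly convex function of three variables.

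**Key Words.** Variable-metric algorithms, hypergradient descent, lower bounds, exact line search.

## 1. Introduction

Variable-metric algorithms are meant to be faster than steepest descent on ill-conditioned functions. Uryas'ev (Ref. 1) proposed to obtain the metric from a second gradient method, run in the space of matrices. For metrics of the form $BB^T$, he proved a convergence theorem without a rate. It assumes a smooth strictly convex function, exact line searches, and square-summable matrix stepsizes. The algorithms used in his experiments (Ref. 1, Algorithms 7.1 and 7.2) take instead the step

$$B\leftarrow B+\alpha(uv^T+vu^T)B, \tag{1}$$

where $u,v$ are normalized gradients and the gain is constant, $\alpha=0.65$ or $\alpha=0.55$. These algorithms are presented there as partly heuristic.

The same idea is now known as hypergradient descent. Update (1), without normalization, reappears in Ref. 2, where convergence is discussed for a variant with a rescaled matrix. Rates for additive updates of the metric are proved in Refs. 3 and 4. Those proofs use convexity with respect to the matrix, which is lost under factorization. Worst-case estimates are also available for the BFGS method (Refs. 5 and 6) and for conjugate gradient methods (Ref. 7). In particular, suitably initialized BFGS with exact line searches has a dimension-free linear rate on smooth strongly convex functions (Ref. 5). We know of no earlier rate, upper or lower, for update (1).

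This paper determines the dimension-free rate of (1), with exact line searches and the unit initial matrix, for every gain other than $1/2$ and $1$. Let $L$ be the Lipschitz constant of the gradient and $D$ the diameter of the initial level set. For large $\kappa$ and small $\epsilon$, the worst cases over all dimensions have the following orders.

| Gain | Iterations, strongly convex case | Error, convex case |
|---|---|---|
| $0<\alpha<1/2$ | $\kappa^2\log^2(1/\epsilon)$ | $LD^2N^{-1/2}$ |
| $1/2<\alpha<1$ | may be infinite | need not tend to zero |
| $\alpha>1$ | $\kappa\log(1/\epsilon)$ | $LD^2N^{-1}$ |

For $\alpha=1/2$ and $\alpha=1$, we prove convergence only. No gain in the table improves the worst-case order of steepest descent, and every gain below $1/2$ squares its iteration count. Both gains of Ref. 1 lie in the interval of failure. Our results do not cover the approximate line searches of Algorithms 7.1 and 7.2.

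Several tools are borrowed. The comparison of trace and determinant goes back to Powell (Ref. 8). The runs of short steps constructed below resemble his description of jamming in the Fletcher–Reeves method (Ref. 9). Prescribing the gradients before the function (see, for example, Ref. 10) and introducing coordinates successively (Ref. 11) are standard devices. The functions are obtained from the interpolation theorem of Ref. 12.

## 2. Essence of the Algorithm

Let $f:R^n\to R$ be convex and differentiable, with minimum value $f^*$, and let $\alpha>0$.

**Algorithm 2.1.**

Step 1. Choose $x_0$. Set $s=0$, $B_0=I$.

Step 2. With $u_s=\nabla f(x_s)/\|\nabla f(x_s)\|$, set $d_s=B_sB_s^Tu_s$.

Step 3. Set $x_{s+1}=x_s-\rho_sd_s$, where $\rho_s$ minimizes $f(x_s-\rho d_s)$ over $\rho\ge0$.

Step 4. Set $B_{s+1}=M_sB_s$, where $M_s=I+\alpha(u_su_{s+1}^T+u_{s+1}u_s^T)$. Increase $s$ by one, and return to Step 2.

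The algorithm stops if a gradient vanishes. It is Algorithm 6.1 of Ref. 1 with every step accepted and with the matrix step (1).

The line search gives $\langle u_{s+1},d_s\rangle=0$. We call any sequence of unit vectors with this property *admissible*; no function is needed to define its $B_s$ and $d_s$. Denote

$$p_s=B_s^Tu_s,\quad q_s=B_s^Tu_{s+1},\quad c_s=\cos\varphi_s=\langle u_s,u_{s+1}\rangle,\quad A_s=1+\alpha c_s.$$

For an admissible sequence,

$$\langle p_s,q_s\rangle=0,\qquad B_{s+1}=B_s+\alpha(u_sq_s^T+u_{s+1}p_s^T),\qquad p_{s+1}=\alpha p_s+A_sq_s. \tag{2}$$

Hence $\langle u_s,d_s\rangle=\|p_s\|^2\ge\alpha^{2s}$. Thus $-d_s$ is always a descent direction, and $|c_s|<1$. For $T_s=\mathrm{Tr}(B_sB_s^T)$, we obtain

$$T_{s+1}=T_s+\alpha^2(\|p_s\|^2+\|q_s\|^2)\le[1+2\alpha^2(1-c_s)]T_s, \tag{3}$$

since $\|p_s\|^2+\|q_s\|^2=\|B_s^T(u_s-u_{s+1})\|^2$.

We often continue a sequence within the plane of $u_s,u_{s+1}$. Put $r_s=\|q_s\|^2/\|p_s\|^2$. Since $B_{s+1}^Tu_s=A_sp_s+\alpha q_s$, the two admissible choices in this plane are

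$$u_{s+2}=\pm\frac{\tau_su_{s+1}-u_s}{\|\tau_su_{s+1}-u_s\|},\qquad \tau_s=\frac{\alpha A_s(1+r_s)}{\alpha^2+A_s^2r_s}. \tag{4}$$

The plus sign preserves the direction of rotation. Moreover,

$$\cot\varphi_{s+1}=\pm\frac{\tau_s-c_s}{\sin\varphi_s},\qquad r_{s+1}=\frac{(A_s^2-\alpha^2)^2\,r_s}{(\alpha^2+A_s^2r_s)^2(1-2c_s\tau_s+\tau_s^2)}. \tag{5}$$

The last formula follows by computing the area spanned by $p_{s+1},q_{s+1}$.

Below, $C$ denotes positive constants that depend only on $\alpha$, unless stated otherwise, and may change from line to line. A subspace and its orthogonal projector are denoted by the same letter.

## 3. Convergence for Small and Large Gains

Denote

$$m(N)=\sqrt N\quad\text{if }0<\alpha<1/2,\qquad m(N)=N\quad\text{if }\alpha>1.$$

**Theorem 3.1.** Let $f$ be convex with $L$-Lipschitz gradient, and let the set $\{x:f(x)\le f(x_0)\}$ have finite diameter $D$. Unless Algorithm 2.1 has stopped at a minimum point, the following statements hold for $N\ge1$.

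(i) If $\alpha<1/2$ or $\alpha>1$, then $f(x_N)-f^*\le CLD^2/m(N)$. If $f$ is also $\mu$-strongly convex and $\kappa=L/\mu$, then

$$f(x_N)-f^*\le\exp[-m(N)/(C\kappa)]\,(f(x_0)-f^*).$$

(ii) If $\alpha<1/2$, then $m(N)$ can be replaced in (i) by $N/n$.

(iii) If $\alpha=1/2$ or $\alpha=1$, then $f(x_N)\to f^*$.

**Lemma 3.1.** For an admissible sequence, put $\Omega_N=\sum_{s<N}(1-c_s)$. In the three cases of Theorem 3.1, respectively,

$$\Omega_N\ge m(N)/C,\qquad \Omega_N\ge N/(Cn),\qquad \Omega_N\to\infty.$$

**Proof.** Since $c_0=0$, we have $\Omega_N\ge1$. By (3),

$$T_N\le n\exp(2\alpha^2\Omega_N). \tag{6}$$

For the first estimate, we may restrict all matrices to the span of $u_0,\dots,u_N$ and assume $n\le N+1$. If $\alpha>1$, this estimate follows from (6) and $T_N\ge\|p_N\|^2\ge\alpha^{2N}$.

Let $\alpha<1/2$. On the plane of $u_s,u_{s+1}$, the eigenvalues of $M_s$ are $1+\alpha(c_s\pm1)$. On its orthogonal complement, $M_s=I$. Concavity of the logarithm gives

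$$\log\det M_s\ge\log(1+2\alpha)-C(1-c_s),\qquad \log\|M_s^{-1}\|\le C(1-c_s). \tag{7}$$

Since $\det B_N\le(T_N/n)^{n/2}$, inequalities (6) and (7) imply the second estimate.

Suppose that a unit vector $z$ makes an angle at most $\pi/4$ with $u_s$. Then $(I+2\alpha u_su_s^T)z$ has squared norm at least $(1+\alpha)^2+\alpha^2$, and its angle with $u_s$ is at most $\arctan[1/(1+2\alpha)]$. Also,

$$\|M_s-I-2\alpha u_su_s^T\|\le2\alpha\|u_{s+1}-u_s\|.$$

Hence there is $\eta(\alpha)>0$ such that, if $1-c_s<\eta$, then $\|M_sz\|\ge1+\alpha$ and $M_sz$ makes an angle at most $\pi/4$ with $u_{s+1}$. For $l$ consecutive indices $s,\dots,s+l-1<N$ of this kind,

$$(1+\alpha)^l\le\|B_{s+l}\|\,\|B_s^{-1}\|\le\sqrt{N+1}\,\exp(C\Omega_N).$$

At most $\Omega_N/\eta$ indices are not of this kind. Therefore $N\le C\Omega_N[\Omega_N+\log(N+1)]$, and $\Omega_N\ge\sqrt N/C$.

Finally, suppose that $\Omega_N$ is bounded. Then $T_N$ is bounded. For $\alpha=1$, this contradicts $T_{s+1}\ge T_s+1$. For $\alpha=1/2$, we have $\det M_s>0$ and $\det M_s\to2$. Thus $\det B_s\to\infty$, again a contradiction. □

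**Proof of Theorem 3.1.** Put $g_s=\nabla f(x_s)$ and $\Delta_s=f(x_s)-f^*$. Smooth convexity and $\langle g_{s+1},x_s-x_{s+1}\rangle=0$ give

$$\Delta_s-\Delta_{s+1}\ge\|g_s-g_{s+1}\|^2/(2L)\ge(1-c_s)\|g_s\|^2/(4L).$$

Since $\|g_s\|\ge\Delta_s/D$, summing the increments of $1/\Delta_s$ yields $\Delta_N\le4LD^2/\Omega_N$. In the strongly convex case, $\|g_s\|^2\ge2\mu\Delta_s$ yields $\Delta_N\le\Delta_0\exp[-\Omega_N/(2\kappa)]$. It remains to apply Lemma 3.1. □

For steepest descent, the same calculation applies with $\Omega_N=N$.

## 4. Failure for Intermediate Gains

**Theorem 4.1.** Let $1/2<\alpha<1$. There exist a strongly convex function $f:R^3\to R$ with Lipschitz gradient and a point $x_0$ such that Algorithm 2.1 converges to a point $\bar x$ with $\nabla f(\bar x)\ne0$.

We first give three lemmas, which are also used in Section 6. For a family of triples $(x_s,g_s,f_s)$, denote

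$$\mathcal D(t,s)=f_t-f_s-\langle g_s,x_t-x_s\rangle.$$

Let $0<\delta\le1$ and $\Gamma\ge2$. The family is called $(\delta,\Gamma)$-*regular* if, for all $s,t$,

$$\|x_t-x_s\|\le\Gamma/\delta,\qquad |f_t-f_s|\le\Gamma/\delta,\qquad \|g_s\|\le\Gamma,$$

$$\mathcal D(t,s)\ge\Gamma^{-1}\big(\delta\|x_t-x_s\|^2+\|g_t-g_s\|^2\big).$$

**Lemma 4.1.** For a finite or countable $(\delta,\Gamma)$-regular family, there is a $(\delta/\Gamma)$-strongly convex function with $\Gamma$-Lipschitz gradient such that $f(x_s)=f_s$ and $\nabla f(x_s)=g_s$.

**Proof.** By Theorem 4 of Ref. 12, a finite family is interpolated by a $\mu$-strongly convex function with $L$-Lipschitz gradient, $\mu<L$, if and only if, for all $s,t$,

$$2(1-\mu/L)\mathcal D(t,s)\ge L^{-1}\|g_t-g_s\|^2+\mu\|x_t-x_s\|^2-2(\mu/L)\langle g_t-g_s,x_t-x_s\rangle.$$

This holds for $\mu=\delta/\Gamma$ and $L=\Gamma$. Indeed, $\mu/L\le1/2$, and the last inner product equals $\mathcal D(t,s)+\mathcal D(s,t)\ge0$. The countable case follows by applying the Arzelà–Ascoli theorem to the interpolants of finite subfamilies and their gradients. □

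Suppose, in addition, that the $g_s$ are positive multiples of an admissible sequence and that $x_{s+1}=x_s-\rho_sd_s$ with $\rho_s>0$. Then $x_{s+1}$ is the unique minimum point of $f$ on its search ray. Hence Algorithm 2.1 generates exactly these points.

**Lemma 4.2.** Let $(x_1,g_1,f_1)$ belong to a $(\delta,\Gamma)$-regular family, and let $\|u\|=1$, $\langle u,d\rangle>0$. One can add a triple $(x_1+\rho d,\gamma u,f_0)$, with $\rho,\gamma>0$, so that the family becomes $(\delta,\Gamma')$-regular. The constant $\Gamma'$ depends only on $\Gamma,u,d$.

**Proof.** Take $\rho=(\Gamma+1)/(\delta\langle u,d\rangle)$ and $x_0=x_1+\rho d$. For every old index $t$, we have $\langle u,x_0-x_t\rangle\ge1/\delta$ and $\|x_0-x_t\|\le\Gamma_1/\delta$, with $\Gamma_1$ independent of $\delta$. Put

$$f_0=f_1+(\Gamma+\Gamma\Gamma_1+1)/\delta,\qquad \gamma=2\Gamma+\Gamma\Gamma_1+2.$$

Then $\mathcal D(0,t)\ge1/\delta$ and $\mathcal D(t,0)\ge1/\delta$, which suffices. □

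**Lemma 4.3.** Let unit vectors $g_0,v$ with $|\langle g_0,v\rangle|\le1/2$ span a plane $P$. Let $g_k=g_0+\eta_kv$ be a finite or infinite sequence such that

$$|\eta_k|\le\Gamma,\qquad \sum_{k=s}^{t-1}|\eta_{k+1}-\eta_k|\le\Gamma|\eta_t-\eta_s|\quad(s<t).$$

For each nonfinal $k$, let $d_k$ satisfy

$$\langle g_k,d_k\rangle>0=\langle g_{k+1},d_k\rangle,\qquad \|d_k\|\le\Gamma\|Pd_k\|.$$

Then the following statements hold, with $\Gamma'$ depending only on $\Gamma$.

(i) There is a $(1,\Gamma')$-regular family $(x_k,g_k,f_k)$ with $x_{k+1}=x_k-\rho_kd_k$, $\rho_k>0$, and total path length at most $\Gamma'$.

(ii) Let $(\bar x,\bar g,\bar f)$ be its last triple or its limit, and let $\|d\|=1$, $\langle\bar g,d\rangle\ge1/\Gamma$. Put $\rho=\langle\bar g,d\rangle/2$. The *exit pair* $\hat x=\bar x-\rho d$, $\hat f=\bar f-\rho^2$ satisfies, for all $k$,

$$f_k-\hat f\ge1/\Gamma',\qquad \hat f-f_k-\langle g_k,\hat x-x_k\rangle\ge1/\Gamma'. \tag{8}$$

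**Proof.** Since $\langle g_k,d_k\rangle=(\eta_k-\eta_{k+1})\langle v,d_k\rangle$, the numbers $\rho_k=(\eta_k-\eta_{k+1})/\langle v,d_k\rangle$ are positive. Starting from $x_0=0$, we get $\langle v,x_k\rangle=\eta_k$. Thus $g_k$ is the gradient at $x_k$ of the function $\langle g_0,x\rangle+\langle v,x\rangle^2/2$. Let $f_k$ be its value there. Then

$$\mathcal D(t,s)=(\eta_t-\eta_s)^2/2,\qquad f_k-f_{k+1}=\mathcal D(k,k+1)\ge0.$$

The equality $\langle g_0,d_k\rangle=-\eta_{k+1}\langle v,d_k\rangle$ implies $\|Pd_k\|\le2(1+\Gamma)|\langle v,d_k\rangle|$. Hence $\|x_{k+1}-x_k\|\le2\Gamma(1+\Gamma)|\eta_{k+1}-\eta_k|$, and (i) follows.

In (8), the first expression is at least $\rho^2$. With $\Delta=\|g_k-\bar g\|$, the second is at least $\Delta^2/2+\rho^2-\rho\Delta\ge\rho^2/2$. □

**Proof of Theorem 4.1.** We first make the matrix singular. Put $c_*=1-1/\alpha\in(-1,0)$. Start with orthonormal $u_0,u_1$, and use (4) with the minus sign. As long as $c_*<c_s\le0$, we have $\alpha<A_s\le1$, and therefore $\tau_s\ge\alpha$. By (5), $\cot\varphi_{s+1}\le\cot\varphi_s-\alpha$.

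Hence, at some first index $t$, the proposed next vector $\bar u$ satisfies $\langle\bar u,u_t\rangle\le c_*$. Replace it by

$$u_{t+1}=\beta\bar u+\sqrt{1-\beta^2}\,z,\qquad \beta=c_*/\langle\bar u,u_t\rangle,$$

where $z$ is a unit normal to the initial plane. This vector is admissible, and $c_t=c_*$. Consequently, $M_t(u_t-u_{t+1})=0$.

Let $P$ be the plane of $u_t,u_{t+1}$. Continue in $P$ by (4) with the plus sign. For $s>t$, we have $PB_s=b_sy^T$ with a fixed unit vector $y$. Thus $q_s=0$, $u_{s+1}\perp b_s$, and

$$b_{s+1}=b_s+\alpha\langle u_s,b_s\rangle u_{s+1},\qquad p_{s+1}=\alpha p_s.$$

It follows that $\|b_s\|$ increases and that $\sin\varphi_s=\|p_s\|/\|b_s\|$ decreases geometrically. Also, $\tau_s-c_s=1/\alpha$, so $\varphi_{s+1}$ is acute. A tail of the sequence therefore moves monotonically within an arc of length $\pi/4$. By (3), $B_s$ is bounded. Since $\|Pd_s\|=\|b_s\|\,\|p_s\|$, the ratio $\|d_s\|/\|Pd_s\|$ is bounded as well.

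Rescale the vectors of this tail so that they lie on the tangent to the unit circle at the first of them. Apply Lemma 4.3 with $d=\bar g/\|\bar g\|$. By (8), adding the triple $(\hat x,0,\hat f)$ preserves regularity, with a larger constant. Add the finitely many earlier indices, in reverse order, by Lemma 4.2. Lemma 4.1 now gives a function for which $x_s\to\bar x$ and $\nabla f(\bar x)=\bar g\ne0$. □

## 5. Lower Estimates for Small and Large Gains

The main result is that Theorem 3.1(i) cannot be improved.

**Theorem 5.1.** Let $0<\alpha<1/2$ or $\alpha>1$. There is a constant $C$ such that the following statements hold for every $N\ge1$, in some dimension $n\le Cm(N)$.

(i) For every $\kappa\ge C$, there exist a $\mu$-strongly convex function with $L$-Lipschitz gradient, $L/\mu=\kappa$, and a nonoptimal point $x_0$ such that Algorithm 2.1 gives

$$f(x_N)-f^*\ge C^{-1}\exp[-Cm(N)/\kappa]\,(f(x_0)-f^*).$$

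(ii) There exist $f$ and a nonoptimal $x_0$, satisfying the assumptions of Theorem 3.1, such that

$$f(x_N)-f^*\ge LD^2/(Cm(N)).$$

For $\alpha<1/2$, the matrix is never singular. However, productive steps can make it grow exponentially, while unused directions keep unit scale. After $j$ such steps, it is nearly singular on a plane containing an unused direction. The behavior seen in Section 4 then persists for a number of iterations proportional to $j$; we call this a *jam*. We arrange $J$ stages, of total length at least $J^2/C$, each of which reduces the error only by a factor $1-O(1/\kappa)$. The admissible sequence is constructed in this section, and the function in Section 6.

We begin with a model of one jam, for $\alpha<1/2$. In a plane, put $\bar u_0=(1,0)$, $\bar u_1=(0,1)$, and

$$\bar b_k=\sum_{i=0}^k\alpha^i\bar u_i,\qquad \bar u_{k+1}=(\sin\vartheta_k,-\cos\vartheta_k)\quad(k\ge1),$$

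where $\vartheta_k$ is the polar angle of $\bar b_k$. Then $\vartheta_1=\arctan\alpha$, and $\vartheta_{k-1}-\vartheta_k=\arctan(\alpha^k/\|\bar b_{k-1}\|)$ for $k\ge2$. These decrements sum to less than

$$\frac{\alpha^2}{(1-\alpha)\sqrt{1+\alpha^2}}<\sin\vartheta_1<\vartheta_1.$$

Hence $\vartheta_k$ decreases to a limit $\Phi>0$. Denote the limits of $\bar b_k$ and $\bar u_k$ by $\bar b$ and $\bar m$; they are orthogonal.

By (2), applied to a matrix of rank one, the $\bar u_k$ are the vectors generated by (4) from $c_0=r_0=0$, with the minus sign at the first application and the plus sign afterward. We call this choice of signs the *planar continuation*.

**Lemma 5.1.** Let $\alpha<1/2$. There is a constant $Q=Q(\alpha)\ge2$ with the following property. Let a nonsingular matrix $B_0$, not necessarily $I$, and unit vectors $u_0,u_1$ with $p_0\perp q_0$ depend continuously on a parameter in a compact interval. Suppose that $\max r_0\ge Q\min r_0$ and that $\max(|c_0|+r_0)$ is sufficiently small.

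Let $P$ be the plane of $u_0,u_1$, and put $\Pi_k=M_{k-1}\cdots M_0$. For some parameter value and some $l\ge C^{-1}\log(1/\min r_0)$, the planar continuation has the following properties:

(i) $Pd_l$ is a positive multiple of $u_l$;

(ii) $\sum_{k<l}(\|p_k\|+\|q_k\|)\le C\|p_0\|$, and $\|\Pi_k^{-1}\|\le C$ for $k\le l$;

(iii) $u_k=\bar u_k+o(1)$ for $k\le l$, $\Pi_l^{-1}u_l=o(1)$, and

$$B_l=B_0+(\bar b-\bar u_0)p_0^T+o(\|p_0\|).$$

Here, $\bar u_0,\bar u_1$ are obtained by orthonormalizing $u_0,u_1$. The terms $o(1)$ tend to zero uniformly as $\max(|c_0|+r_0)\to0$.

**Proof.** Put $r_*=\alpha/(1+\alpha)$ and $G=(1+2\alpha)^2/\alpha^2>16$. At $c_k=1$, with $x=r_k/r_*$, the expressions in (4) and (5) become

$$\tau_k-1=\frac{1-x}{\alpha+(1+\alpha)x},\qquad \frac{r_{k+1}}{r_k}=\frac{G}{(1-x)^2}.$$

Note also that $\tau_k$ decreases in $r_k$. Hence there is $\varphi_*>0$ such that, for $k\ge1$ and $\varphi_k\le\varphi_*$, two implications hold. If $r_k\ge3r_*/2$, then $\tau_k<c_k$. If $r_k\le r_*/10$, then

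$$\tau_k-c_k\ge\tfrac43,\quad \varphi_{k+1}\le\tfrac34\varphi_k,\quad r_{k+1}\ge15r_k,\quad \Big|\log\frac{r_{k+1}}{Gr_k}\Big|\le C(\varphi_k+r_k). \tag{9}$$

Fix $k_0\ge2$ for which the model angle is less than $\varphi_*/2$. By continuity, $\varphi_{k_0}<\varphi_*$, and $r_{k_0}/r_0$ lies between positive constants. As long as $r_{k_0},\dots,r_{k-1}\le r_*/10$, the errors in (9) have a bounded sum. Consequently,

$$C_1^{-1}G^kr_0\le r_k\le C_1G^kr_0, \tag{10}$$

where $C_1\ge1$ depends only on $\alpha$.

Let $l$ be the largest integer with $C_1G^{l-1}\min r_0<r_*/10$, and put $Q=15C_1^2G$. Consider the conditions

$$r_k<r_*/10\quad(k_0\le k\le l-2),\qquad \tau_{l-1}>c_{l-1}.$$

They hold where $r_0$ is minimal. They fail where $r_0$ is maximal, since otherwise (10) would give $r_{l-1}\ge3r_*/2$. Move from the former parameter toward the latter until they first fail. There they hold with nonstrict inequalities. Thus $r_{l-1}<3r_*/2$, and (9) makes all the earlier inequalities strict. Therefore $\tau_{l-1}=c_{l-1}$. This means that $u_{l+1}\perp u_l$, which proves (i).

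At this parameter, $\varphi_k\le C(3/4)^k$ for $k<l$. Calculation (3), applied to $PB_k$, gives $\|PB_k\|\le C\|p_0\|$. Hence $\|p_k\|+\|q_k\|\le C\varphi_k\|p_0\|$. Together with (7), this proves (ii).

For each fixed $k$, continuity gives

$$u_k=\bar u_k+o(1),\qquad q_k=o(\|p_0\|),\qquad p_k=\alpha^kp_0+o(\|p_0\|).$$

The geometric bounds on the tails and formula (2) yield the assertions on $u_k$ and $B_l$. Finally, $l\to\infty$. For each fixed $i$, the matrices $M_{l-i},\dots,M_{l-1}$ therefore equal $I+2\alpha u_lu_l^T+o(1)$. Thus $\|\Pi_l^{-1}u_l\|\le C(1+2\alpha)^{-i}+o(1)$, and $i$ is arbitrary. □

Property (i) will allow the sequence to leave a jam in one step. For $\alpha>1$, no jams are used, and we put $Q=1$.

Consider an orthogonal decomposition

$$R^n=Re\oplus E_0\oplus E_1\oplus\cdots\oplus E_J,\qquad \|e\|=1.$$

Let $C_0$ be a large constant and $\theta>0$ a small parameter. A finite admissible sequence in $Re\oplus E_0\oplus\cdots\oplus E_j$ is called $j$-*ready* if its last data $u,B,p$ satisfy

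$$\|p\|\ge1/\theta,\quad \|B\|\le C_0\|p\|,\quad \|B^Te\|\le2\theta\|p\|,\quad \|u-E_ju\|\le2\theta. \tag{11}$$

A $j$-*ready family* is a continuous family of such sequences, of equal length and indexed by a compact interval, in which $\max\|p\|\ge Q\min\|p\|$.

**Lemma 5.2.** If $C_0$ and $\dim E_0$ are sufficiently large in terms of $\alpha$, then a $0$-ready family exists for every $\theta>0$.

**Proof.** Take an infinite admissible sequence in a plane of $E_0$, with signs chosen so that $c_s\ge0$. Let $T_s$ be the trace on this plane. By Lemma 3.1 with $n=2$, we have $1-c_s\ge1/C$ infinitely often. At these indices,

$$\|p_s\|^2+\|q_s\|^2=(1-c_s^2)T_s\ge T_s/C.$$

By (2) and (3), $T_s\to\infty$, and $\sqrt{T_l}\le C_2\|p_l\|$ for infinitely many $l$, with $C_2=C_2(\alpha)$. Since $B^Te=e$, this proves the lemma for $\alpha>1$.

For $\alpha<1/2$, fix $k$ with $C_2\alpha^k\le1/(2Q)$, and let $\dim E_0\ge k+2$. Consider the admissible continuations of $u_0,\dots,u_{l-k}$ by $k$ vectors of $E_0$. They form an iterated bundle of spheres of positive dimension, and hence a path-connected set. All of them end with $\|B\|\le2^kC_2\|p_l\|$.

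The continuation by $k$ unused basis vectors ends with $\|p\|^2\le\alpha^{2k}T_l+2$. For large $l$, this is at most $\|p_l\|^2/Q^2$. Follow a path to this continuation from the original one, and stop when $\|p\|$ first equals $\|p_l\|/Q$. For large $l$ and $C_0\ge2^kC_2Q$, the result is a $0$-ready family. □

We introduce a second small parameter $\zeta>0$. From here through Lemma 6.1, $o(1)$ refers to $\zeta+\theta\to0$. It is uniform in $j$, in the given ready family, and in all choices made. Constants $C$ do not depend on $\zeta,\theta,j$.

**Lemma 5.3.** One can fix $C_0$ and $\dim E_j$, depending only on $\alpha$, so that the following holds for small $\zeta,\theta$. In every $(j-1)$-ready family, some member can be extended to a $j$-ready family.

Let $u,B,p,d$ be the last data of that member, and let $B^+,p^+$ be those of any of the extensions. The added vectors $u_s$, called *stage $j$*, have the following properties.

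(i) They lie in a subspace $W_j=E_j+Re_j$ orthogonal to $d$, where $e_j-e\in E_{j-1}$ and $\|e_j-e\|\le4\theta$. They satisfy $0<\langle u_s,e\rangle\le2\theta$. For $\alpha<1/2$, their number is at least $C^{-1}\log\|p\|$.

(ii) $10\|p\|\le\|p^+\|\le C\|p\|$, and $\|B^{+T}e-\theta p^+\|\le\theta\|p^+\|/4$.

(iii) $B^{+T}u_s=\chi_sp^++o(\|p\|)$, with $\chi_s\ge1/C$.

(iv) If $h\perp W_j$, then $|\langle h,d_s\rangle|\le C\|B_s^Th\|\,\|d_s\|/\|p\|$.

(v) The sum of $\|p_s\|+\|q_s\|$ over the updates from $B$ to $B^+$ is at most $C\|p\|$. In the first update, $\|q_s\|=o(\|p\|)$.

(vi) The stage consists of $S=S(\alpha)$ consecutive blocks. The first vector of block $i$ has $e$-component $\omega_i=(1+o(1))\theta^{S+1-i}$. The vectors $\omega_iu_s/\langle u_s,e\rangle$ and the directions of this block satisfy the assumptions of Lemma 4.3 with $\Gamma=C/\zeta$. Its last direction, normalized, serves as the exit direction.

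**Proof.** *(a) Free steps.* By (11), $\langle E_{j-1}u,d\rangle\ge\|p\|^2/2$ for small $\theta$. Put

$$e_j=e-\frac{\langle e,d\rangle}{\langle E_{j-1}u,d\rangle}E_{j-1}u.$$

Then $\|e_j-e\|\le4\theta$ and $W_j\perp d$.

Block $i$ begins with a *free step* toward a target $\bar v\in E_j$ of norm $1+o(1)$. This means that $u_{s+1}$ is the normalization of

$$\bar v+\theta^{S+1-i}e_j-\xi E_ju_s,$$

with $\xi$ chosen to make it orthogonal to $d_s$. At the first step of the stage, we take $\xi=0$. At the later free steps, we shall have $\|u_s-E_ju_s\|=O(\theta)$ and

$$\langle u_s,d_s\rangle\ge\|d_s\|/C,\qquad \langle\bar v,d_s\rangle=o(\|d_s\|). \tag{12}$$

Then $\xi=o(1)$, $u_{s+1}=\bar v+o(1)$, and the $e$-component is as stated in (vi).

We describe the matrices, at free steps and at the ends of blocks, by a bounded model vector $b\in E_j$:

$$B_s=B+\alpha bp^T+o(\|p\|). \tag{13}$$

Since $B=I$ on $E_j$, the first update has $\|q_s\|=o(\|p\|)$. Thus (13) holds after this update, with $b$ equal to the first target. If (13) holds and $u_s=\bar u+o(1)$, $\bar u\in E_j$, then (11) gives

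$$p_s=\alpha\langle\bar u,b\rangle p+o(\|p\|),\qquad E_jd_s=\alpha^2\|p\|^2\big(\langle\bar u,b\rangle b+o(1)\big).$$

Therefore (12) holds whenever $\langle\bar u,b\rangle\ge1/C$ and $\bar v\perp b$. By (2), every free step satisfying (12) changes the model by

$$b\leftarrow b+\alpha\big(\langle\bar v,b\rangle\bar u+\langle\bar u,b\rangle\bar v\big). \tag{14}$$

*(b) The case $\alpha>1$.* Fix $S\ge2$ with $\alpha^S\ge20$. Use single-vector blocks with orthonormal targets $a_1,\dots,a_S$. The final model vector is $b=\sum_i\alpha^{i-1}a_i$, and $\|p^+\|=(\alpha^S+o(1))\|p\|$. Every target has inner product at least $1$ with $b$. The proof is completed in part (e).

*(c) A jam block for $\alpha<1/2$.* Suppose that the current vector is $u_-=\bar u+o(1)$, with $\langle\bar u,b\rangle\ge1/C$. Let $y,w\in E_j$ be orthonormal vectors orthogonal to all earlier vectors and to $b,\bar u$. Take a free step toward $y+\zeta w$, and number the resulting vector $u_0$. The model acquires the term $ty$, where $t=\alpha\langle\bar u,b\rangle$.

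Let $M$ be the update from $u_-$ to $u_0$, and put $A=1+\alpha\langle u_-,u_0\rangle$. Direct calculation gives

$$w':=M^{-1}w=w+\frac{\alpha\langle u_0,w\rangle}{A^2-\alpha^2}(\alpha u_0-Au_-),\qquad B_0^Tw'=w,\qquad B_0B_0^Tw'=Mw. \tag{15}$$

Let $u_1$ be the normalization of $w'-\langle w,p_0\rangle\|p_0\|^{-2}u_0$. It is admissible and lies in $W_j$. We have

$$\langle u_0,w\rangle=(1+o(1))\zeta,\qquad \langle w,p_0\rangle=A\langle u_0,w\rangle,\qquad \|p_0\|=(\alpha t+o(1))\|p\|.$$

Also, $\langle u_-,e\rangle=O(\theta)\langle u_0,e\rangle$. Hence

$$u_1=w+o(1),\qquad r_0=\frac{1+o(1)}{(\alpha t\|p\|)^2},\qquad \frac{\langle u_1,e\rangle}{\langle u_0,e\rangle}=\frac{\alpha^2+o(1)}{1-\alpha^2}\,\zeta. \tag{16}$$

Suppose that the preceding data depend continuously on a parameter along which $t\|p\|$ varies by a factor at least $Q$. Then $r_0$ varies by a factor at least $Q$, and Lemma 5.1 selects a parameter value. The resulting vectors $u_0,\dots,u_l$ form the block. In the model, $ty$ is replaced by $t\bar b$, and $u_l=\bar m+o(1)$, with $\bar b,\bar m$ expressed in the basis $y,w$.

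Let us estimate the directions outside the plane $P$ of the block. The vector $\Pi_k^{-1}d_k$ belongs to $B_0B_0^TP$. By (15), this space is spanned by $d_0/\|p_0\|^2$ and $Mw$. Both vectors are bounded, and their projections on $P$ are $y+o(1)$ and $w+o(1)$. Since $\Pi_k=I$ on $P^\perp$,

$$(I-P)d_k=(I-P)\big(\xi'd_0/\|p_0\|^2+\xi''Mw\big),\qquad |\xi'|+|\xi''|\le2\|\Pi_k^{-1}Pd_k\|.$$

Lemma 5.1 now gives

$$\|d_k\|\le C\|Pd_k\|,\qquad d_l/\|d_l\|=\bar m+o(1). \tag{17}$$

It also gives (iv) for this block, because $Mw\in W_j$ and $B_k^Th=B_0^Th$ for $h\perp W_j$. By (17), any target orthogonal to $\bar m$ satisfies (12) at the end of the block.

To verify (vi), observe that (16) provides a unit vector $v=w+o(1)$ in $P\cap e^\perp$. Since $\Phi>0$, all vectors of the block have positive $e$-components, and

$$\langle u_0,e\rangle u_k/\langle u_k,e\rangle=u_0+\eta_kv.$$

Here $\eta_0=0$, $\eta_1$ is positive and of order $1/\zeta$, and $\eta_k=-\cot\vartheta_{k-1}+o(1)$ for $k\ge2$. The plus sign in (4) preserves rotation, so $\eta_1>\eta_2>\cdots>\eta_l$. Also, $1\le|\eta_k|\le C/\zeta$ for $k\ge1$. Together with (17), these facts give the assumptions of Lemma 4.3.

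*(d) A stage for $\alpha<1/2$.* Fix $\epsilon_*\in(0,1)$ with $Q\epsilon_*^2\le\tan(\Phi/2)$. Let $E_j$ have an orthonormal basis $a,y_i,w_i,z_i$, $i=1,\dots,K$, where $K$ is chosen below. Put $S=3K+1$. The first block is one vector with target $a$. For $i=1,\dots,K$, append three blocks:

1. a jam block with $y=y_i$, $w=w_i$, whose model vectors $\bar b,\bar m$ are denoted by $b_i,m_i$;
2. one vector with target $\epsilon_ia+\sqrt{1-\epsilon_i^2}\,z_i$, where $\epsilon_i\in[\epsilon_*/(2Q),\epsilon_*]$;
3. one vector with target $(\alpha\epsilon_ia-m_i)/n_i$, where $n_i=\sqrt{1+\alpha^2\epsilon_i^2}$.

Let $R_i$ be the $a$-component of $b$ before these blocks, and let $t_i$ be the coefficient $t$ of the jam. Thus $R_1=1$ and $t_1=\alpha$.

The second target is orthogonal to $m_i$, and by (14) its step adds $\alpha\epsilon_iR_im_i$ to $b$. The third target is then orthogonal to $b$, and its step adds $\alpha\epsilon_iR_i$ times that target. After their steps, the two targets have inner products $\epsilon_iR_i$ and $\alpha\epsilon_iR_i$ with $b$. Hence (12) holds at all free steps, and

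$$R_{i+1}=R_i(1+\alpha^2\epsilon_i^2/n_i),\qquad t_{i+1}=\alpha^2\epsilon_iR_i.$$

The first jam selects a member of the given ready family. Jam $i+1$ selects $\epsilon_i$. The parameter $\epsilon_K$ remains free and indexes the new family. We have

$$\|p^+\|=(\alpha^2\epsilon_KR_K+o(1))\|p\|,$$

so $\|p^+\|$ varies by a factor at least $Q$. Since $R_i$ grows geometrically, we can fix $K$ such that $\alpha^2\epsilon_KR_K\ge20$ for all choices of the $\epsilon_i$.

The final model vector is

$$b=R_{K+1}a+\sum_{i=1}^K(t_ib_i+\ell_im_i),\qquad \ell_i=\alpha\epsilon_iR_i(1-1/n_i).$$

Here $1/C\le\ell_i/t_i\le Q\epsilon_*^2$ and $\|b_i\|\ge1$. Therefore the polar angle of $t_ib_i+\ell_im_i$ lies in $[\Phi/2,\Phi-1/C]$. The model vectors of the jam have polar angles $0$, $\pi/2$, and $\vartheta_k-\pi/2$. Thus all of them have inner products at least $1/C$ with $b$. The remaining targets have inner products with $b$ at least $1$, $\epsilon_i$, and $\alpha\epsilon_i$, respectively.

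*(e) Completion in both cases.* Every model vector of the stage has inner product at least $1/C$ with the final $b$. With (13), this proves (iii). For single-vector blocks, (iv) and (vi) follow from $\|p_s\|\ge\|p\|/C$ and $\|B_s\|\le C\|p\|$. Statements (i) and (v) follow from the construction, (16), and Lemma 5.1. The first part of (ii) has been proved.

By (2), one update changes $B^Te$ by

$$\alpha\big(\langle e,u_s\rangle q_s+\langle e,u_{s+1}\rangle p_s\big).$$

All vectors of the stage except the last have $e$-component $O(\theta^2)$. The first update contributes $o(\theta\|p\|)$. In the last update, $\alpha p_s=p^++o(\|p\|)$. Using (v), we get

$$B^{+T}e=B^Te+\theta p^++o(\theta\|p\|).$$

Since $\|B^Te\|\le\theta\|p^+\|/5$, the second part of (ii) follows.

Finally, (13) gives $\|B^+\|\le(C_0+\alpha\|b\|+1)\|p^+\|/10$. The bound on the final $\|b\|$ does not depend on $C_0$. We may therefore take $C_0\ge\alpha\|b\|+1$ for all choices, and large enough for Lemma 5.2. All conditions (11) then hold for the extensions. □

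## 6. Construction of the Objective Function

Apply Lemma 5.2, and then apply Lemma 5.3 for $j=1,\dots,J$. Choose any member of the last family. Let $\pi_j$ and $d^j$ be the values of $\|p_s\|$ and $d_s$ at the end of stage $j$. By Lemma 5.3(ii),

$$\pi_{j+1}\ge10\pi_j,\qquad \tfrac34\theta\pi_j^2\le\langle e,d^j\rangle\le\tfrac54\theta\pi_j^2. \tag{18}$$

Denote

$$\hat d_j=d^j/\langle e,d^j\rangle,\qquad \gamma_s=u_s/\langle u_s,e\rangle,\qquad h_s=\gamma_s-e.$$

The iterates of each stage will form a small cluster. Successive clusters will be joined by steps along $-\hat d_j$, which descend a ravine with axis $e$.

**Lemma 6.1.** Let $\zeta,\theta$ be small, and let $s$ belong to stage $j$. Then:

(i) $h_s$ is orthogonal to all directions of the stages $k\le j-2$, and $\langle h_s,\hat d_{j-1}\rangle=-1$ if $j\ge2$;

(ii) $\langle h_s,\hat d_j\rangle-\sum_{k>j}|\langle h_s,\hat d_k\rangle|\ge1$;

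(iii) $|\langle h_s,d_t\rangle|\le C\,10^{j-k}\|h_s\|\,\|d_t\|$ for $t$ in stage $k\ge j$.

**Proof.** We have $h_s\in E_{j-1}+E_j$, whereas the directions of stage $k$ lie in $Re+E_0+\cdots+E_k$. Also, $\gamma_s\perp d^{j-1}$. This proves (i).

Let $\varrho$ be the value of $\|B^Th_s\|$ at the end of stage $j$. Since $h_s/\|h_s\|=u_s+O(\theta)$, Lemma 5.3(iii) gives

$$\langle h_s,d^j\rangle=(1+o(1))\varrho\pi_j,\qquad \|h_s\|\pi_j/C\le\varrho\le C\|h_s\|\pi_j.$$

The vectors of stage $j+1$ have inner products $O(\theta)\|h_s\|$ with $h_s$, and all later vectors are orthogonal to $h_s$. By (2) and Lemma 5.3(v), the total subsequent change of $B^Th_s$ is $o(\varrho)$. Hence $|\langle h_s,d^k\rangle|\le(1+o(1))\varrho\pi_k$ for $k>j$. By (18), the expression in (ii) is at least

$$\Big(\frac45-\frac4{27}-o(1)\Big)\frac{\varrho}{\theta\pi_j}\ge1.$$

For $k\ge j+2$, we have $h_s\perp W_k$, and (iii) follows from Lemma 5.3(iv). For $k\le j+1$, it follows from the Cauchy–Schwarz inequality. □

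**Lemma 6.2.** The parameters $\zeta,\theta$ can be fixed, depending only on $\alpha$, so that every stage has a $(1,C)$-regular family $(\xi_s,\gamma_s,\psi_s)$ with the following properties. Its first point and first value are zero, its path length is at most $C$, and each difference $\xi_s-\xi_{s+1}$ is a positive multiple of $d_s$.

**Proof.** Fix $\zeta$ sufficiently small for the preceding lemmas. In this proof, constants may depend on $\zeta$, but not yet on $\theta$. Apply Lemma 4.3 to each block. In block $i$, multiply the points by $\theta^i$, the gradients by $1/\omega_i$, and the values by $\theta^i/\omega_i$. Translate the points and values so that each block begins at the exit pair of the preceding one.

Let $s$ belong to block $i$, with exit pair $(\hat\xi,\hat\psi)$, and let $t$ belong to a later block. Then

$$\|\xi_t-\hat\xi\|\le C\theta^{i+1},\quad |\psi_t-\hat\psi|\le C\theta^{i+1}/\omega_i,\quad \|\gamma_s\|\le C/\omega_i,\quad \|\gamma_t\|\le C\theta/\omega_i.$$

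By (8), both $\mathcal D(t,s)$ and $\mathcal D(s,t)$ are at least $(C^{-1}-C\theta)\theta^i/\omega_i$. Fix $\theta$ so small that the first factor is positive. The number of blocks is fixed, and all scale factors now lie between positive constants. This proves the lemma. □

From now on, constants may depend on the fixed values of $\zeta,\theta$. They still depend only on $\alpha$.

**Proof of Theorem 5.1.** Let $0<\delta\le1/2$ and $\lambda_j=(1-\delta)^{j-1}$. Let $\xi^j$ be the last point of stage $j$ in Lemma 6.2. For a small constant $\sigma>0$, define

$$X_1=e/\delta,\qquad X_{j+1}=X_j+\lambda_j\big[\sigma\xi^j-(1+\sigma\langle e,\xi^j\rangle)\hat d_j\big].$$

Then $\langle e,X_j\rangle=\lambda_j/\delta$. For $s$ in stage $j$, put

$$x_s=X_j+\sigma\lambda_j\xi_s,\qquad g_s=\lambda_j\gamma_s,\qquad f_s=\lambda_j^2/(2\delta)+\sigma\lambda_j^2\psi_s.$$

Every difference $x_s-x_{s+1}$ is a positive multiple of $d_s$, including those between stages. Add the triple $(x^*,0,0)$, where $x^*=X_{J+1}-\lambda_{J+1}e/\delta$. We regard it as a final stage, with $\lambda=0$ and $X=x^*$.

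Let us prove that this family is $(\delta,C)$-regular. Within one stage, the required inequality follows from Lemma 6.2 by scaling. Let $s,t$ belong to different stages $j,i$, and put $\bar\lambda=\max(\lambda_i,\lambda_j)$. Since $\gamma_s=e+h_s$,

$$\mathcal D(t,s)=\frac{(\lambda_i-\lambda_j)^2}{2\delta}+\lambda_j\langle h_s,X_j-X_i\rangle+O(\sigma\bar\lambda^2). \tag{19}$$

The middle term is absent if $s$ is the added triple. Otherwise, for $i<j$, Lemma 6.1(i) gives

$$\langle h_s,X_j-X_i\rangle=\langle h_s,X_j-X_{j-1}\rangle\ge(1-C\sigma)\lambda_{j-1}.$$

For $i>j$, sum the increments $X_k-X_{k+1}$ and use $h_s\perp e$. By Lemma 6.1(iii), the terms containing $\sigma$ contribute at most $C\sigma\lambda_j\sum_{k\ge j}10^{j-k}$ in absolute value. Lemma 6.1(ii) therefore gives

$$\langle h_s,X_j-X_i\rangle\ge(1-C\sigma)\lambda_j.$$

Fix $\sigma$ sufficiently small. Since $\bar\lambda^2\le2(\lambda_i-\lambda_j)^2+2\lambda_j^2$, formula (19) yields

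$$\mathcal D(t,s)\ge(\lambda_i-\lambda_j)^2/(4\delta)+\bar\lambda^2/16.$$

On the other hand,

$$\|x_t-x_s\|\le C\big(|\lambda_i-\lambda_j|/\delta+\bar\lambda\big),\qquad \|g_t-g_s\|\le C\bar\lambda.$$

This proves regularity, with a constant independent of $J$ and $\delta$.

The initial sequence from Lemma 5.2 is fixed when the first stage is constructed, so it does not depend on $J$ or $\delta$. Add its indices in reverse order by Lemma 4.2. We obtain a $(\delta,\Gamma)$-regular family, with $\Gamma=\Gamma(\alpha)$. Lemma 4.1 provides a function with $L=\Gamma$, $\mu=\delta/\Gamma$, and $f^*=0$, on which Algorithm 2.1 follows the constructed points. For small $\sigma$, every iterate up to the end of stage $J$ satisfies

$$f(x_s)\ge\frac{\lambda_J^2}{4\delta}\ge\frac{\exp(-4\delta J)}{4\delta},\qquad f(x_0)\le\frac\Gamma\delta. \tag{20}$$

For $\alpha<1/2$, Lemma 5.3(i) and (ii) show that stage $j$ contains at least $j/C$ iterates. For $\alpha>1$, it contains at least two. Thus some $J\le Cm(N)$ covers the iterate $x_N$, and $n\le CJ$.

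To obtain (i), take $\delta=\Gamma^2/\kappa$ in (20); this is allowed for $\kappa\ge2\Gamma^2$. To obtain (ii), take $\delta=1/(2J)$. Strong convexity gives $D^2\le8f(x_0)/\mu\le8\Gamma^2/\delta^2$. Hence (20) implies $f(x_N)-f^*\ge LD^2/(CJ)$. □

For $\alpha<1/2$, the example has dimension $O(\sqrt N)$. Its slow phase therefore lasts for a number of iterations comparable to the number of matrix entries. It also shows that the factor $n$ in the estimate $CnLD^2/N$ of Theorem 3.1(ii) cannot be replaced by $o(n)$.

The constants of the construction are large and have not been optimized. The sharp rates in a fixed dimension, and for the two gains $1/2$ and $1$, are not determined here.

## References

1. Uryas'ev, S. P., *New Variable-Metric Algorithms for Nondifferentiable Optimization Problems*, Journal of Optimization Theory and Applications, Vol. 71, pp. 359–388, 1991.
2. Moskovitz, T., Wang, R., Lan, J., Kapoor, S., Miconi, T., Yosinski, J., and Rawal, A., *First-Order Preconditioning via Hypergradient Descent*, arXiv:1910.08461, 2019.
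3. Gao, W., Chu, Y. C., Ye, Y., and Udell, M., *Gradient Methods with Online Scaling*, arXiv:2411.01803, 2024.
4. Chu, Y. C., Gao, W., Ye, Y., and Udell, M., *Provable and Practical Online Learning Rate Adaptation with Hypergradient Descent*, arXiv:2502.11229, 2025.
5. Jin, Q., Jiang, R., and Mokhtari, A., *Non-Asymptotic Global Convergence Rates of BFGS with Exact Line Search*, arXiv:2404.01267, 2024.
6. Ding, L., Jin, Q., Yang, J., and Zhou, B., *On the Complexity of BFGS Method for Smooth Convex Optimization without Strong Convexity*, arXiv:2608.16009, 2026.
7. Das Gupta, S., Freund, R. M., Sun, X. A., and Taylor, A., *Nonlinear Conjugate Gradient Methods: Worst-Case Convergence Rates via Computer-Assisted Analyses*, arXiv:2301.01530, 2023.
8. Powell, M. J. D., *Some Global Convergence Properties of a Variable Metric Algorithm for Minimization without Exact Line Searches*, SIAM–AMS Proceedings, Vol. 9, pp. 53–72, 1976.
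9. Powell, M. J. D., *Restart Procedures for the Conjugate Gradient Method*, Mathematical Programming, Vol. 12, pp. 241–254, 1977.
10. Mascarenhas, W. F., *The BFGS Method with Exact Line Searches Fails for Non-Convex Objective Functions*, Mathematical Programming, Vol. 99, pp. 49–61, 2004.
11. Nemirovsky, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, New York, 1983.
12. Taylor, A. B., Hendrickx, J. M., and Glineur, F., *Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods*, Mathematical Programming, Vol. 161, pp. 307–345, 2017.
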